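# Cache-Oblivious Representation of Sparse Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing lets an algorithm scatter $N$ nonzero words over a huge address space and still run in $O(N)$ space. Ordinary hashing destroys locality, so it cannot be used this way in the cache-oblivious model. We give a simulation that preserves locality.

Any cache-oblivious algorithm with an address space of size $U$ can be run in $O(N+\operatorname{polylog}U)$ words, where $N$ is its current number of nonzero cells. For all cache sizes and block sizes $B$ at once, the expected number of block transfers grows by a factor of $O(\log^*U)$, given a cache that is $O(\log^*U)$ times larger. Alternatively, for every constant $\lambda$, both factors are constant if we pay $O((\log^{(\lambda)}U)/B)$ extra transfers whenever a zero cell becomes nonzero. Here $\log^{(\lambda)}$ is the $\lambda$ times iterated logarithm. The simulation is randomized and always correct, and it needs no tall-cache assumption. The transfer bounds are amortized and omit a one-time term polylogarithmic in $U$.

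We apply the result to the partially persistent array of Davoodi et al. For an array of fixed length $L$ with $V$ versions, Ondráček and Mička reduced the space to $O(L+V\log L)$ and lost a factor of up to $\log^2L$ in the cost of writes. We obtain the same space and lose at most $O(\log^{(\lambda)}L)$ in the expected amortized cost.

## Introduction

In the *cache-oblivious model* of Frigo et al. [13], memory is divided into blocks of $B$ words, and a cache holds $M$ words. We count the blocks brought into the cache under an optimal replacement strategy. The algorithm knows neither $M$ nor $B$, so it can control its cost only through the addresses at which it stores its data.

Good addresses are often easy to find if space may be wasted. A growing tree can be embedded in the van Emde Boas layout of a complete tree. A sparse grid can be embedded in the Morton order of the full grid. The persistent array of Davoodi et al. [8] embeds a tree with $O(L\log L)$ vertices in a complete ternary tree with $\Theta(L^{\log_23})$ vertices. Ondráček and Mička [16] developed their representation of B-tree structures in order to remove this last waste.

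On a RAM, the question does not arise, because dynamic perfect hashing [11] removes the unused cells of any algorithm with constant expected overhead. We ask whether the cache-oblivious model has a similarly general simulation.

The established way to combine locality with linear space is to keep the occupied cells sorted in a *packed-memory array* (PMA) [14, 2], and [16] follows it. The classical PMA moves $O(\log^2N)$ elements per insertion. Randomization reduces this to $O(\log N\operatorname{poly}(\log\log N))$ [1], but $\Omega(\log N)$ moves are necessary for general ordered keys [6]. In addition, finding an address through a cache-oblivious B-tree [2] costs $O(\log_BN)$ transfers.

Work on cache-oblivious hash tables [17, 7] optimizes the cost per operation without exploiting that consecutive operations have nearby keys. The closest earlier work in spirit is the non-expansive hashing of Linial and Sasson [15]. It keeps nearby keys nearby and has a dynamic version, but it uses $N^{1+\varepsilon}$ space. We know of no earlier linear-space solution that handles insertions and deletions with sublogarithmic overhead for all block sizes.

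We obtain overhead $O(\log^*U)$. More generally, reads and overwrites have overhead $O(\lambda)$, and a new nonzero cell costs $O((\log^{(\lambda)}U)/B)$ additional transfers.

The main difficulty lies in the updates. The simulated algorithm may create $B$ nonzero cells for the price of one transfer. If each of them evicted an unrelated key, as can happen in cuckoo hashing, we could pay $B$ transfers. For the same reason, we cannot resize the table by reinserting the keys one at a time.

## 1 Overview

**Terminology.** We use a word RAM with multiplication, random bits and words of $w$ bits. The space of a structure is the length of the memory prefix that it uses. The size $U\ge4$ is a power of two with $\log U=O(w)$. Logarithms are binary. We write $\log^{(j)}$ for the $j$-th iterate of $x\mapsto\max(1,\log x)$, and $\log^*U$ for the least $j$ with $\log^{(j)}U=1$.

**Interface and main result.** A *sparse array* represents an array of $U$ words, initially zero, under reads and writes. We denote its current number of nonzero cells by $N$. A write is an *insertion* if it makes a zero cell nonzero, and a *deletion* in the opposite case.

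The *plain cost* $T(M,B)$ of a nonempty sequence of operations is its number of block transfers on an ordinary array, starting with an empty cache. The sequence must be independent of our random bits. This holds for every algorithm that sees only the values it reads.

**Theorem 1 (sparse array).** There is an absolute constant $c$ such that, for every $U$ and every integer $1\le\lambda\le\log^*U$, there is a randomized cache-oblivious sparse array that always answers correctly and has the following properties.

- **(a)** At every moment it occupies $O(N+\log^cU)$ words.
- **(b)** After an initialization in $O(\log^cU)$ expected time, a read takes $O(\lambda)$ worst-case time and a write takes $O(\lambda+\log^{(\lambda)}U)$ expected amortized time.
- **(c)** Let $M\ge B\ge1$. Consider a sequence of operations on the initially zero array, with $I$ insertions and plain cost $T=T(M,B)$. With a cache of size $c\lambda M$, its expected number of block transfers is
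$$O\Big(\lambda T+\min(T,\,I/B)\cdot\log^{(\lambda)}U+\frac{\log^cU}{B}\Big).$$
- **(d)** With the same cache, a sequence of reads with plain cost $T$, started in any state, needs $O(\lambda T)$ transfers in the worst case.

For $\lambda=\log^*U$, the bound in (c) becomes $O(T\log^*U+(\log^cU)/B)$.

**Levels.** We use a hash function that maps intervals into intervals (Section 2). A key that collides in one table is passed to the next, as in multilevel hashing [5]. Each table preserves locality, so the overhead is the number of tables. To keep this number small, we use tables that are $K$ times larger than necessary. Such a table rejects only an $O(1/K)$ fraction of the keys in expectation.

We store the oversized table compactly at a cost of $\operatorname{polylog}K$ per key. The few rejected keys can therefore afford a next table whose parameter is exponential in a power of $K$. Tower-like parameters are also used in succinct hash tables [3], for a different trade-off.

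**Pages.** An oversized table is cut into *pages* of $\operatorname{poly}(K)$ indices. Section 3 stores a page in space linear in its number of keys. Neither a lookup nor an insertion needs a search from the root of a tree.

**Batches.** The growing pages must stay in order in memory, and an ordinary PMA would bring back a dependence on $\log N$. We therefore delay insertions in a small buffer and perform them in fewer than $K^2$ batches. Section 4 gives a PMA whose cost depends only on the number of batches. Section 5 combines these parts and handles deletions and resizing by scans.

## 2 Locality-Preserving Hashing

### 2.1 The hash function

We use a variant of multiplicative hashing (compare [10]). Choose an integer $a\in[U,2U)$ uniformly at random, once for the lifetime of the structure, and put
$$H(x)=\lfloor ax/U\rfloor\in[0,2U).$$

**Lemma 2 (hash function).** We have $H(x+1)-H(x)\in\{1,2\}$. For distinct addresses $x,y$ and every integer $q\ge1$,
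$$\Pr[H(x)\equiv H(y)\pmod q]\le6/q.$$

*Proof.* The first claim follows from $1\le a/U<2$. Let $d=x-y>0$. A collision means that $H(x)-H(y)=jq$ for an integer $1\le j\le2d/q$, and then $|ad/U-jq|<1$. For each $j$, at most $2U/d+1\le3U/d$ values of $a$ satisfy this. Hence at most $6U/q$ of the $U$ values cause a collision. ∎

### 2.2 Footprints

Changing the block size by a constant factor, or shifting the block boundaries, changes the cost and the required cache by constant factors. Indeed, a block of either partition is covered by $O(1)$ blocks of the other. In the analysis we therefore assume that $B$ is a power of two and that the block boundaries of our memory have a uniformly random offset. The execution does not depend on this offset.

All procedures share a scratch area. Its first $O(B)$ cells are *permanent*, meaning that they always stay in the cache. A scan of a scratch list of $s$ words thus costs $O(s/B)$, because short lists are processed in the permanent part. We sort by bottom-up binary merge sort, which consists of $O(\log s)$ scans.

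Following Davoodi et al. [8], we derive a replacement strategy from that of the simulated algorithm. The next definition makes this precise.

**Definition 3 (footprint and excess).** A *window* of a dictionary with integer indices is a range $[jB,(j+1)B)$ of indices. The dictionary *has footprints* if, in every state, each window is assigned $O(1)$ blocks that contain all cells accessed by lookups in that window. These blocks are the *footprint* of the window.

The *excess* of an insertion into a window $X$ is the sum of:

1. the number of transfers it needs when the footprint of $X$ and the permanent blocks are cached and $O(1)$ further cache blocks are available;
2. the number of distinct blocks that it adds to the footprints of any windows.

We *hold* a window by keeping its footprint in the cache. Starting to hold a window costs $O(1)$. In a held window, lookups and changes of stored values are free. An insertion costs at most its excess, and afterwards all held windows are still held. Footprints exist only in the analysis, so they may depend on random bits that the algorithm has not yet used.

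## 3 Pages

Let $P\ge8$ be a power of two with $\ell=\log P=O(w)$, and let $b$ be the least power of two with $b\ge\ell^2$. A *page* is an insertion-only dictionary with keys in $[0,P)$ and values of $O(1)$ words. We denote its number of keys by $n$.

We use two standard dictionaries, both with linear space and $O(1)$ worst-case lookup time. The static FKS table [12] is built in expected linear time. Dynamic perfect hashing [11] supports insertions in $O(1)$ expected amortized time.

### 3.1 Chunks and components

We split the key range into *chunks* of $b$ consecutive indices. The keys of a nonempty chunk form a trie of depth four and degree $O(\sqrt\ell)$. A trie vertex stores the position of its first child and, for each possible child, its rank among the existing children or a mark that it is absent. The ranks take $O(\sqrt\ell\log\ell)$ bits, so a vertex fits in $O(1)$ words.

We store each trie level as an array in key order and call the result the *record* of the chunk. A record with $s$ keys is padded to exactly $s$ *units*, where a unit is a suitable constant number of words. A lookup in a record takes $O(1)$ time. Lookups of $B$ consecutive indices touch at most $B$ consecutive entries of each array, and hence $O(1)$ blocks.

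Now imagine a complete binary tree of height $2\ell$ whose leftmost leaves are the chunks. Leaves have height zero. Let $\rho(z)$ be the least integer $\ge z$ with at most $\lceil\log\ell\rceil+1$ significant bits, so that $\rho(z)\le(1+1/\ell)z$. We define the *size* $z(v)$ of each node from the bottom up.

- The size of a leaf is its number of keys.
- A node $v$ of height $k$ is *heavy* if $z(v)>2^k$.
- An inner node with children $v_0,v_1$ has size $\rho(z(v_0)+z(v_1))$ if at least one child is heavy, and size zero otherwise.

Nodes of positive size are *active*. They form connected components, and the highest node of a component is its *head*.

The *layout* of an active leaf is its record. The layout of an active inner node $v$ is the concatenation of the layouts of its active children, padded to $z(v)$ units. Let $n(v)$ be the number of keys in the layout of $v$. The layout of a head of height $k$ is stored in a contiguous *box* of $2^k$ units.

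**Lemma 4 (sizes).** An active node $v$ of height $k$ satisfies $2^{k-1}\le z(v)\le8n(v)$, and a head satisfies $z(v)\le2^k$. There are at most $16n/2^k$ active nodes of height $k$, and the boxes of all heads have at most $16n$ units in total. Under insertions, the size of a node never decreases and takes $O(\ell^2)$ different values.

*Proof.* An active inner node has a heavy child, which gives the lower bound. The upper bound follows from $(1+1/\ell)^{2\ell}<8$. The parent of a heavy node is active, and the top node is not heavy because $8P\le2^{2\ell}$. So no head is heavy.

The two bounds give $n(v)\ge2^k/16$. Both counts follow, since different nodes of equal height have disjoint layouts, and so do different heads. Monotonicity follows by induction on the height. Finally, the size of a leaf is at most $b$, and $\rho$ takes $O(\ell^2)$ values up to $8P$. ∎

### 3.2 Directory and bins

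The page works in *epochs*. If an epoch starts with $n_0$ keys, let $\mu$ be the least power of two with $\mu b\ge2(n_0+b)$. The epoch ends *regularly* at the first insertion that would make $n>\mu b$, or would make the boxes allocated since its start exceed $\mu b/\ell$ units.

**Directory.** Every active node has an *entry* containing its size and the address of its layout. The *place* of a leaf is its number. The place of an inner node is the number of the last leaf of its left subtree. At most two nodes share a place, and all descendants of a node are placed among its leaves.

Place $j$ belongs to *row* $\lfloor j/\mu\rfloor$. In each epoch, every row has an independent uniformly random *mask* in $[0,\mu)$, in the spirit of row displacement [18]. An entry with place $j$ is stored in the *column* numbered
$$(j\bmod\mu)\ \text{xor}\ \mathrm{mask}(\lfloor j/\mu\rfloor).$$
The $\mu$ columns are stored consecutively. Each is an FKS table with room for $192b$ entries, and it is rebuilt whenever it gains an entry.

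We generate a mask only when its row receives its first entry. The masks needed at the start of the epoch are kept in an FKS table, and later ones in an initially empty dynamic perfect hash table. In the analysis, we regard all masks as drawn at the start of the epoch.

**Bins.** Let $r_k$ be the number of heads of height $k$ at the start of the epoch, plus $\mu b/(\ell2^k)$. The epoch uses at most $r_k$ boxes of height $k$. By Lemma 4,
$$\sum_k r_k2^k=O(\mu b).\tag{1}$$

For $k\le\log\mu$, every aligned range of $2^k$ columns has a *bin* with room for $\lceil6\alpha_k\rceil$ boxes of height $k$, where
$$\alpha_k=r_k2^k/\mu\ \ge\ b/\ell\ \ge\ \ell.$$
The leaves below a head of height $k$ are mapped onto one such range, and its box is taken from the bin of that range. For each $k>\log\mu$, there is a single bin with room for $\lfloor r_k\rfloor$ boxes.

The aligned ranges form a binary tree, and we store their bins in its postorder. By (1), the bins of all ranges inside an aligned range of $2^\beta$ columns occupy
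$$\sum_{k\le\beta}2^{\beta-k}\cdot O(\alpha_k2^k)=O(2^\beta b)\tag{2}$$
consecutive cells. The bin capacities are stored in a header of $O(\ell)$ words, from which the address of a bin is computed in $O(\ell)$ time. The whole page takes $O(\mu b)$ cells.

### 3.3 Operations

A lookup reads the mask of the row, the entry of the leaf and the record of the chunk.

To insert a key, we recompute sizes from its leaf upwards until a size does not change. Newly active nodes receive entries. Let $u$ be the highest node whose size changed. To *rewrite* a node means to traverse the nodes of its layout depth-first, assemble the new layout in the scratch area, copy it to its place and update the entries.

- If the parent of $u$ is active, we rewrite the parent. Its size is unchanged, so its layout stays in the same place.
- Otherwise $u$ is a head, and we rewrite $u$ in its box. If $u$ was active before, then by monotonicity it was a head and already has a box. If not, it receives the next unused box of its bin.

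Boxes of former heads are abandoned until the epoch ends. If the insertion would end the epoch regularly, or would overflow a column or a bin, we detect this before moving any record. We then list the keys and build a new epoch that includes the new key. An overflow during the build also starts a new epoch.

Listing and building take $O(\ell)$ sorts and scans in expectation. To list the keys, we sort the leaf entries by address, read the records in that order, and sort their contents. To build, we proceed as follows:

1. Compute the sizes one height at a time, and draw the masks of the occupied rows.
2. Sort the heads by their bins and assign the boxes.
3. Compute the addresses of all layouts from the top down.
4. Sort the entries by column and the records by address, and write them out.

The FKS table of masks is built by sorting by hash value, with $O(1)$ expected trials for each of its hash functions. Starting an epoch therefore takes $O(\ell^2\mu b)$ expected time and $O(1+\ell^2\mu b/B)$ expected transfers.

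**Lemma 5 (number of epochs).** For a fixed sequence of insertions, the expected number of epochs with a given $\mu$ is $O(\ell^2)$.

*Proof.* The value of $\mu$ never decreases, and it increases when $n$ exceeds $\mu b$. Every other regular end is caused by newly active heads whose boxes total more than $\mu b/\ell$ units. A node becomes active only once. By Lemma 4, the sum of $2^{\mathrm{height}}$ over all active nodes is $O(\ell\mu b)$. Hence $O(\ell^2)$ epochs with this $\mu$ end regularly.

It remains to show that an epoch overflows with probability at most $1/2$, conditioned on the past. The entries and boxes that it needs before its regular end do not depend on its masks. We use the following Chernoff bound: a sum of independent variables in $[0,1]$ with mean at most $E$ reaches $6E$ with probability at most $2^{-6E}$.

There are at most $32\mu b$ entries, so a column has mean load at most $32b$, and each row contributes at most two entries to it. A bin of height $k\le\log\mu$ has mean load at most $\alpha_k$, and each row contributes at most one box to it. Thus each column or bin overflows with probability at most $2^{-6\ell}=P^{-6}$. There are at most $3\mu\le3P$ of them, and the bins with $k>\log\mu$ cannot overflow. ∎

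**Lemma 6 (page complexity).** A page with $n$ keys fits in $C(n+b)$ cells for an absolute constant $C$, and it uses $O(n+b)$ scratch cells. It has footprints and $O(1)$ worst-case lookup time. It can be built, or listed in sorted order, with $O(1+(n+b)\ell^2/B)$ expected transfers.

Suppose that a page is built and then receives a fixed sequence of insertions, after which it has $n$ keys. Let $W$ of these insertions go to empty windows. Then the total expected time is $O((n+b)\ell^4)$, and the total expected excess is
$$O\big(W+(n+b)\ell^6/B\big).$$

*Proof.* Space, lookup time, building and listing were treated above.

*Time.* By Lemma 5 and a geometric sum over $\mu$, starting all the epochs takes $O((n+b)\ell^4)$ expected time. Rewriting a node $v$ takes $O(n(v))$ time. It happens only when the size of $v$ or of a child changes, and hence $O(\ell^2)$ times. Since $\sum_vn(v)=O(n\ell)$,
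$$\text{the sum of }n(v)\text{ over all rewrites is }O(n\ell^3).\tag{3}$$
Each new key, entry or box takes $O(b)$ further expected amortized time.

*The case $B<b$.* A window lies inside one chunk. Let its footprint consist of the blocks that its lookups access, together with those they would access in the column if the mask of the row were already stored. These are $O(1)$ blocks. A block enters a footprint only if the insertion writes into it. So the total excess is at most proportional to the total time, and $\ell^4=O(\ell^6/B)$.

*The case $B\ge b$.* Every footprint includes the first $O(B)$ cells of the page. While $\mu b<B$, these cells contain the whole page and there is no excess. Assume now that $\mu b\ge B$, and write $B=2^\beta b$. A window is a node $X$ of height $\beta$, and its leaves are mapped onto an aligned range $J$ of $2^\beta$ columns. We add to its footprint:

- the cells probed when looking up the mask of its row;
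- the columns of $J$;
- the bins of all ranges inside $J$;
- the layout of $X$, if $X$ is active.

By (2) and $z(X)\le8B$, these are $O(1)$ blocks. A record below $X$ either belongs to the layout of $X$ or has its head below $X$, and in the latter case it lies in one of those bins. So the footprint contains everything that a lookup needs.

We first bound the cost of new masks. A node of height at most $\beta$ needs a new mask only if its window was empty, and there are $O(n/2^\beta)$ active nodes of greater height. The dynamic table of masks thus takes $O(W+nb/B)$ expected time. This also bounds its transfers and the number of blocks it adds to footprints.

Consider an insertion into $X$ that does not end the epoch. If $z(X)$ does not change, then the rewritten node is $X$ or a descendant of $X$. Apart from a possible new mask, the insertion touches only the footprint of $X$ and the permanent scratch cells, and it changes no footprint.

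If $z(X)$ changes, the rewritten node $v$ has height at least $\beta$. Its layout contains $O(n(v)/2^\beta)$ nodes of height at least $\beta$. We pay $O(1)$ transfers for each of them. For a node of height $\beta$, this covers the whole traversal below it and its new footprint. The excess is thus $O(n(v)b/B)$, which sums to $O(n\ell^5/B)$ by (3).

Finally, starting an epoch has expected excess $O(\ell^2\mu b/B)$, even if every block of the page enters a footprint. By Lemma 5, these terms sum to $O((n+b)\ell^4/B)$. ∎

## 4 Packed-Memory Array with Few Batches

We maintain a list in numbered *slots*. The initial list is nonempty and occupies slots $0,2,4,\dots$. It then receives fewer than $2^h$ batches of insertions, none of them before its first element. Batch updates of a PMA appear in [9, 16]. We need a bound independent of the length of the list. To get it, we attach the density thresholds of the PMA to a binary counter of batches, as in the logarithmic method [4].

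**Target positions.** Let $p_0(e)$ be the initial slot of an element $e$. For $t\ge1$, let $t'$ be $t$ with its lowest one-bit cleared. Put
$$\sigma_t=2-\frac{\text{number of one-bits of }t}{h}.$$
Then $1\le\sigma_t\le2$ and $\sigma_{t'}=\sigma_t+1/h$. After batch $t$, the first element has $p_t=0$. An element $e$ with predecessor $e^-$ has
$$p_t(e)=\max\big(p_{t'}(e),\ p_t(e^-)+\sigma_t\big),$$
where the first term is omitted if $e$ was inserted after batch $t'$.

**Lazy moves.** Call $e$ *stale* if it is new or its slot differs from its *target* $\lfloor p_t(e)\rfloor$. A *run* is a maximal sequence of consecutive stale elements that contains a new element. We move the elements of all runs to their targets and leave the other elements where they are. This laziness ensures that memory is touched only around current insertions.

**Lemma 7 (few batches).** The first element stays in slot 0, and the slots of consecutive elements always increase by 1 or 2. If $G$ elements are inserted in total, the runs of all batches contain $O(Gh^2)$ elements. The runs of a batch can be computed by $O(1)$ scans of a table with $O(h)$ words per element.

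*Proof.* We show by induction that consecutive values of $p_t$ differ by at least $\sigma_t$ and at most 2. Only the upper bound in the case $p_t(e)=p_{t'}(e)$ needs an argument. Let $f$ be the predecessor of $e$ after batch $t'$. Then
$$p_t(e^-)\ge p_t(f)\ge p_{t'}(f)\ge p_{t'}(e)-2.$$
Consecutive targets therefore differ by 1 or 2. If one of two neighbours is moved in a batch, both end at their targets. Otherwise they were already neighbours and keep their slots. This proves the first claim.

Let $G_t$ be the number of elements inserted in batches $t'+1,\dots,t$. For an element $e$ present after batch $t'$, put $d(e)=p_t(e)-p_{t'}(e)\ge0$. Let $f$ be its predecessor at that time, and suppose that $g$ elements have since been inserted between $f$ and $e$. If $d(e)>0$, then $p_t(e)=p_t(f)+(g+1)\sigma_t$, whereas $p_{t'}(e)\ge p_{t'}(f)+\sigma_t+1/h$. Hence
$$d(e)\le d(f)+2g-1/h.$$
If $d(e)=0$, then trivially $d(e)\le d(f)+2g$. Summing along the list shows that at most $2hG_t$ elements have $d(e)>0$. So $p_t$ and $p_{t'}$ differ on at most $(2h+1)G_t$ elements, counting the new ones. Each batch is counted in at most $h$ of the numbers $G_t$, so these differences total $O(Gh^2)$.

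The edges $(t,t')$ form a binomial tree with preorder $0,1,2,\dots$. The paths from $t-1$ to $t$, over all $t$, use each edge at most twice. Thus targets change $O(Gh^2)$ times in total. An old element is moved only if its target has changed since it was last placed, which proves the second claim.

For the last claim, we store $p_s(e)$ for the at most $h+1$ vertices $s$ on the path from the current batch number to the root. These values are multiples of $1/h$. They suffice because $t'$ lies on the path from $t-1$ to the root. ∎

## 5 The Sparse Array Data Structure

The structure works in *phases*. A phase has a parameter $m$, which is a power of two, and starts with at most $m/4$ nonzero cells. Their addresses are its initial *keys*. Writing a nonzero value to any other address *creates* a key, and a phase creates at most $m/4$ keys. A key stays until the end of the phase, even if its value returns to zero. Addresses that are not keys have value zero.

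### 5.1 A single level

Let $K\ge2$ be a power of two with $K^4\le m$. A *level* with parameter $K$ assigns to an address $x$ the *index* $y=H(x)\bmod mK$. It stores at most one key per index, together with the value of that key. It has four parts.

- **Pages.** The indices are divided into $m/K^4$ pages with $P=K^5$.
- **Store.** The memory of a page is divided into *frames* of $F=K^3$ cells. A page with $n$ keys has $\lceil C(n+b)/F\rceil$ frames. All frames, ordered by page and then by position in the page, form the list of Lemma 7, with $h=2\log K$ and slots of $F$ cells.
- **Tables.** A page table stores the number of keys of each page and the rank of its first frame in the list. A frame table, in list order, stores the slot of each frame and the values needed by Lemma 7. The tables translate an address within a page in $O(1)$ time. They take $O((m/K^3)\log K)=O(m/K^2)$ cells.
- **Buffer.** An array of $m/K$ entries holds recently accepted keys. A *log* lists these keys in order of arrival.

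A lookup examines buffer entry $y\bmod(m/K)$ and index $y$ in its page. A new key offered to the level is *accepted* if both are empty. It is then written to the buffer and appended to the log. Otherwise it is *rejected*. Two keys with the same index use the same buffer entry, so they are never both accepted.

The keys created in the phase are divided, in order of creation, into *batches* of $m/K^2$ keys. We count all created keys here, whether or not they are offered to this level, so the batches do not depend on $H$. There are fewer than $K^2$ batches. After each one, including an incomplete last one, we *flush* the buffer:

1. Read the log and increment the counters of the corresponding pages.
2. Append the necessary frames to these pages, as one batch of Lemma 7. Process the runs from left to right, copying each through the scratch area.
3. Read the log again, and move each key from the buffer to its page.

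**Lemma 8 (level complexity).** A level with $n$ keys occupies $O(m/K+n)$ cells. It has footprints and $O(1)$ worst-case lookup time.

Fix $H$, let $B\le m$, and let the level end the phase with $n$ keys. Suppose that every lookup and every offer of a key takes place in a held window. Suppose also that the set of held windows, initially empty, changes by $t$ additions and removals. Then the expected number of transfers spent on the level during the phase is
$$O\big(t+(m+n\log^6K)/B\big).$$
The flushes take $O(m+n\log^4K)$ expected time.

*Proof.* There are $O(m/K^4+n/F)$ frames, and they span at most twice as many slots. This gives the space bound.

*Footprints.* Since consecutive frames are at most two slots apart, any $B$ consecutive cells of a page lie in $O(1)$ blocks of the store. If $B<P$, a window lies in one page. We take the blocks that contain its footprint from Lemma 6, and also the block containing the last cell of the page. If $B\ge P$, a window consists of at most $B/P$ whole pages of $O(P)$ cells each. We take all blocks containing cells of these pages, which are $O(1)$ blocks for the same reason.

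In both cases we add the buffer entries of the window and the table entries needed for translation. These lie in $O(1)$ intervals of length $O(B)$. Note that the footprint of a window always contains the last cell of every page that the window meets.

*Tables and log.* If $m/K^2\le B$, we make the tables and the log permanent. Otherwise we pay $O(m/(K^2B))$ per batch to write and scan them and to reload the parts that belong to footprints. The total is $O(m/B)$.

*Steps 1 and 3.* Let $\tau$ be the number of changes of the held set during the batch. For each of the two steps, we return to the set held at the start of the batch and repeat those changes while reading the log. This costs $O(\tau)$, and every key is processed while its window is held.

If $B\ge P$, the page insertions in step 3 are then free. If $B<P$, they cost a constant times their excess. At most $t$ of them go to empty windows during the phase. By Lemma 6, their total expected cost is
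$$O\big(t+(n+bm/K^4)\log^6K/B\big)=O\big(t+(m+n\log^6K)/B\big).$$

*Step 2.* Consider a run of $r$ frames. The frame just before it does not move. Define the *range* of the run as the $2r+1$ slots beginning with the slot of that frame. By Lemma 7, the range contains all old and new positions of the run. It also contains the old last frame of every page that gains a frame in this run.

If the range crosses a block boundary, we pay $O(1+rF/B)$. This covers the move and all blocks that enter footprints. Over the random offset of the boundaries, a crossing has probability $O(rF/B)$, so the expected payment is $O(rF/B)$. By Lemma 7, these payments sum to
$$O\big((m/K+n)\log^2K/B\big).$$

Otherwise the range lies within one block. This block contains the last cell of every page that grows in the run, so it already belongs to the footprints of all windows of these pages. The old frames stay in the block. Hence no footprint gains a block of the store.

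Moreover, the block belongs to the footprint of a window that received a key in this batch. If that window is still held, the move is free. At most $\tau$ such windows are no longer held, and their footprints contain $O(\tau)$ blocks. As runs are processed from left to right, we load each of these blocks once.

The values of $\tau$ sum to at most $t$, which proves the transfer bound. The time bound follows from Lemmas 6 and 7 and the size of the tables. ∎

### 5.2 The chain of levels

We use levels $1,\dots,\lambda$ with parameters $K_1,\dots,K_\lambda$. They are followed by a single contiguously stored page with $P=2U$, which we call level $\lambda+1$. It stores an address $x$ under the index $H(x)$ and inserts keys immediately. Since $H$ is injective, it never rejects a key.

A lookup examines all levels. A write performs a lookup and changes the value in place if the key exists. A created key is offered to the levels in increasing order until one accepts it.

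Put $\ell_{\lambda+1}=\log(2U)$. For $i=\lambda,\dots,1$, let $K_i$ be the least power of two with $K_i\ge\ell_{i+1}^6$, and put $\ell_i=5\log K_i$. Thus $\ell_i$ is the parameter $\ell$ of the pages on level $i$, and
$$30\log\ell_{i+1}\le\ell_i\le30\log\ell_{i+1}+5.$$
By induction,
$$\log^{(\lambda+2-i)}U\le\ell_i\le512\log^{(\lambda+2-i)}U.$$
In particular $K_i\ge\log^{(\lambda+1-i)}U$. Since $\lambda\le\log^*U$, these lower bounds grow like a tower as $i$ increases. We obtain
$$\sum_i1/K_i=O(1),\qquad \ell_1^6=O(\log^{(\lambda)}U).\tag{4}$$

**Phases.** Let $m_0=\max_iK_i^4=\Theta(\log^{24}U)$. At the start of a phase, $m$ is the least power of two with $m\ge\max(m_0,4N)$. The phase ends when it has created $m/4$ keys, or when $m>m_0$ and $N$ drops to $m/16$. These rules give three facts:

- we always have $m=O(N+m_0)$;
- the parameter of the next phase lies in $[m/4,2m]$;
- a completed phase performs insertions or deletions at $m/16$ or more distinct addresses.

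The phases, their keys and their batches are determined by the sequence of operations alone.

**Memory management.** By (4), all levels together take $O(m)$ cells, and so does the scratch area. Only the stores and the last page grow during a phase. We leave $m/\lambda$ free cells after each of them. When one needs more room, we shift them all by a scan and restore the free cells. Their total growth is $O(m)$, so this happens $O(\lambda)$ times per phase. For $B\le m$, these shifts cost $O(\lambda m/B)$ transfers per phase, including the reloading of footprints.

### 5.3 Rebuild

Between phases we keep $H$ and rearrange the keys by scans. For a power of two $q$, call a list of keys *$q$-sorted* if it is sorted by $H(x)\bmod q$. A stable partition by one bit turns a $q$-sorted list into a $2q$-sorted one. A merge of two sublists does the converse. Each takes $O(1)$ scans.

Let $m$ be the old parameter and $m'$ the new one.

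1. For each $i\le\lambda$, list the pages of level $i$ in order. The result is $mK_i$-sorted. Discard the keys with value zero, and make the list $m'$-sorted by $O(\ell_i)$ scans. Treat the last page in the same way, using merge sort.
2. Merge the $\lambda+1$ lists.
3. For $i=1,\dots,\lambda$, make the remaining list $m'K_i$-sorted. Keep one key for each occupied index and build the pages of level $i$ from these keys. Reject the other keys and make their list $m'$-sorted again.
4. Build the last page from the keys that remain.

The new buffers are empty, and the new frames are placed in even slots.

For a given phase, let $n_i$ be the number of its keys that reach level $i$, either in the rebuild that opens the phase or when they are created.

**Lemma 9 (rejected keys).** In every phase,
$$\mathbb E\Big[\sum_{i=1}^{\lambda+1}n_i\ell_i^6\Big]=O\big((\lambda+\log^{(\lambda)}U)\,m\big).$$

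*Proof.* A key $x$ can be rejected by level $i$ only if one of the following holds:

- $H(x)\equiv H(x')\pmod{mK_i}$ for another key $x'$ of the phase;
- $H(x)\equiv H(x')\pmod{m/K_i}$ for another key $x'$ of the same batch.

The two sets of candidates $x'$ are independent of $H$, and they have at most $m$ and $m/K_i^2$ elements. By Lemma 2, $x$ reaches level $i+1$ with probability at most $12/K_i$. This estimate needs no independence between the levels. Hence
$$\mathbb E[n_{i+1}]\,\ell_{i+1}^6\le12m\,\ell_{i+1}^6/K_i\le12m.$$
For the first level, we use $n_1\le m$ and (4). ∎

**Lemma 10 (rebuild complexity).** A rebuild takes $O((\lambda+\log^{(\lambda)}U)m')$ expected time. If $B\le m'$, it needs $O((\lambda+\log^{(\lambda)}U)m'/B)$ expected transfers.

*Proof.* Pages with fewer than $B$ cells are listed or built in the permanent scratch cells during one pass over the store. For larger pages, the additive constant in Lemma 6 is absorbed by the other term. So the work on level $i$, including the changes of order, costs $O((m'+n_i\ell_i^2)/B)$ in expectation, where $n_i$ refers to the old phase in step 1 and to the new phase in steps 3 and 4. Step 2 costs $O(\lambda m'/B)$. We now apply Lemma 9 to both phases. The time is bounded in the same way. ∎

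The initialization is a rebuild with no keys.

### 5.4 Proof of Theorem 1

Part (a) holds because the structure takes $O(m)=O(N+m_0)$ cells.

There are at most $I$ deletions. Every completed phase contains at least $m/16$ insertions or deletions, and the parameter of the last phase is $m_0$ or at most twice the previous one. Therefore
$$\sum_{\text{phases}}m=O(I+m_0).\tag{5}$$
An operation spends $O(\lambda)$ time on lookups and buffers. By Lemmas 6, 8, 9 and 10, all other work takes $O((\lambda+\log^{(\lambda)}U)m)$ expected time per phase. Together with (5), this proves (b).

For the transfers, fix an optimal replacement strategy for the ordinary array. By Lemma 2, the addresses of one of its blocks have indices in at most three windows of each level. We hold these windows while the strategy caches that block. This needs $O(\lambda M)$ words of cache, including the permanent blocks. Reads change no footprints, so a sequence of reads costs $O(\lambda)$ for each transfer of the strategy. This proves (d).

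For (c), call a phase *small* if $m\le64M$, and *large* otherwise. We count each rebuild as part of the phase that it opens.

*Small phases.* These touch only the first $O(M)$ cells of memory. We reserve a part of the cache for these cells and never evict them. If $m^*$ is the largest parameter of a small phase, all small phases together cost $O(1+m^*/B)$. Every nonzero cell lies in a block that the strategy has loaded, so $N\le BT$ at all times. Thus $m^*=O(BT+m_0)$, and the cost is $O(T+m_0/B)$.

*Large phases.* Suppose that the strategy makes $t$ transfers during a large phase. The held set of each level then changes $O(t+M/B)$ times, counting the windows held at the start. This also bounds the number of insertions into empty windows of the last page. We add the bounds of Lemma 8 for levels $1,\dots,\lambda$, Lemma 6 for the last page, Lemma 10 for the rebuild, and the cost of memory management. By Lemma 9, the expected cost of the phase is
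$$O\big(\lambda t+(\lambda+\log^{(\lambda)}U)\,m/B\big).\tag{6}$$

A large phase other than the first phase follows a completed phase with parameter $\bar m\ge m/2>32M$. That phase accesses at least $\bar m/16$ distinct addresses, of which at most $M$ are cached at its start. So the strategy makes at least $\bar m/(32B)\ge m/(64B)$ transfers in it. Combining this with (5), we get
$$\sum_{\text{large phases}}m/B=O\big(\min(T,I/B)+m_0/B\big).$$
Summing (6) over the large phases proves (c). ∎

## 6 Limitations and Future Work

Our structure preserves locality in the address space. Reading a range is charged as it would be in an ordinary array, even if most of the range is zero. The structure does not enumerate the nonzero cells of a range in time proportional to their number, so it does not replace the PMA in ordered dictionaries.

We do not know whether the factor $\log^*U$ is necessary. Theorem 1 makes the overhead of reads and overwrites constant, but only if insertions pay an iterated logarithm. It also remains open whether similar bounds hold deterministically, or for each write in the worst case.

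## 7 Application in Persistent Array

A *partially persistent array* creates a new version with each write and allows reads in all earlier versions. We fix its length $L$ in advance and denote the number of writes by $V$. For a constant $0<\varepsilon\le1/2$, put $\gamma=(1-\varepsilon)/\log3$. We write $T_e(M',B')$ for the cost of the given operations on an ordinary, non-persistent array, and $c'$ for a sufficiently small positive constant. We assume $M\ge B/c'$.

**The original construction.** We use the following facts from Davoodi et al. [8, Section 3, Lemmas 3–5 and Theorem 11 of the arXiv version].

- Recent writes are kept in a *top tree*, which is embedded in a complete ternary tree of $\Theta(L^{\log3})$ cells. After every $L$ writes, it is copied to a compact form and a new top tree is started.
- The top trees have $O(L+V\log L)$ vertices in total. All other parts of the structure take $O(L+V\log L)$ space.
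- A sequence of $V\ge L$ writes costs
$$O\Big(T_e\Big(\frac{c'M}{B^{1-\gamma}},B^\gamma\Big)+\frac{V\log L}{B^\gamma}\Big).\tag{7}$$

Ondráček and Mička [16] store the top tree in a PMA. They obtain $O(L+V\log L)$ space deterministically, with write cost
$$O\Big(T_e\Big(\frac{c'M}{B^{1-\gamma}\log_BL},B^\gamma\Big)\log_BL+\frac{V\log^3L}{B^\gamma}\Big).$$

**Our version.** We run the original algorithm and keep the cells of the complete ternary tree in the sparse array of Theorem 1. When a top tree is compacted, we set its cells to zero by a second traversal of the same cost.

**Theorem 11 (persistent array).** For every constant integer $\lambda\ge1$, there is a randomized cache-oblivious partially persistent array of fixed length $L$ that always uses $O(L+V\log L)$ space. Its reads satisfy the bounds of [8], up to constant factors in the cost and the cache size. A sequence of $V\ge L$ writes to the initially empty array has expected cost
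$$O\Big(T_e\Big(\frac{c'M}{B^{1-\gamma}},B^\gamma\Big)+\frac{V\log L}{B^\gamma}+\frac{V\log L\cdot\log^{(\lambda)}L}{B}\Big).$$

*Proof.* We apply Theorem 1 with $U=O(L^{\log3})$ and parameter $\min(\lambda,\log^*U)$. The sparse array takes the even memory cells and the rest of the structure takes the odd ones, which changes all bounds by constant factors.

The number of insertions into the sparse array is $I=O(L+V\log L)$, and $N\le I$. Part (a) gives the space bound. Reads of the persistent array do not modify the top tree, so part (d) gives their bounds.

For the writes, the accesses to the top tree form a subsequence of the accesses of the original structure. Their plain cost is therefore bounded by (7), after decreasing $c'$ by a constant factor. Part (c) adds $O((I\log^{(\lambda)}U+\log^cU)/B)$. Since $V\ge L$, this is bounded by the last term of the claim. ∎

The last term exceeds the second by at most a factor of $\log^{(\lambda)}L$. Once $B^{1-\gamma}\ge\log^{(\lambda)}L$, it is absorbed, and we recover the original write bound (7) in $O(L+V\log L)$ space.

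## References

1. M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, M. Koucký, W. Kuszmaul, M. Saks. Nearly optimal list labeling. FOCS 2024.
2. M. A. Bender, E. D. Demaine, M. Farach-Colton. Cache-oblivious B-trees. *SIAM J. Comput.* 35(2), 2005.
3. M. A. Bender, M. Farach-Colton, J. Kuszmaul, W. Kuszmaul, M. Liu. On the optimal time/space tradeoff for hash tables. STOC 2022. arXiv:2111.00602.
4. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1(4), 1980.
5. A. Z. Broder, A. R. Karlin. Multilevel adaptive hashing. SODA 1990.
6. J. Bulánek, M. Koucký, M. Saks. On randomized online labeling with polynomially many labels. ICALP 2013.
7. A. Conway, M. Farach-Colton, P. Shilane. Optimal hashing in external memory. ICALP 2018. arXiv:1805.09423.
8. P. Davoodi, J. T. Fineman, J. Iacono, Ö. Özkan. Cache-oblivious persistence. ESA 2014. arXiv:1402.5492.
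9. D. De Leo, P. Boncz. Packed memory arrays – rewired. ICDE 2019.
10. M. Dietzfelbinger, T. Hagerup, J. Katajainen, M. Penttonen. A reliable randomized algorithm for the closest-pair problem. *J. Algorithms* 25(1), 1997.
11. M. Dietzfelbinger, A. Karlin, K. Mehlhorn, F. Meyer auf der Heide, H. Rohnert, R. E. Tarjan. Dynamic perfect hashing: Upper and lower bounds. *SIAM J. Comput.* 23(4), 1994.
12. M. L. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31(3), 1984.
13. M. Frigo, C. E. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.
14. A. Itai, A. G. Konheim, M. Rodeh. A sparse table implementation of priority queues. ICALP 1981.
15. N. Linial, O. Sasson. Non-expansive hashing. *Combinatorica* 18(1):121–132, 1998.
16. L. Ondráček, O. Mička. Cache-oblivious representation of B-tree structures. arXiv:2209.09166, 2022.
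17. R. Pagh, Z. Wei, K. Yi, Q. Zhang. Cache-oblivious hashing. PODS 2010.
18. R. E. Tarjan, A. C.-C. Yao. Storing a sparse table. *Commun. ACM* 22(11), 1979.
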